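# On the Label Range Needed for Efficient Agnostic Learning of Linear Combinations

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Bartlett and Williamson showed that, under the quadratic loss, an efficient agnostic learner for a class of basis functions yields one for its linear combinations of bounded weight. Their reduction gives the basis learner labels that grow without bound as the accuracy improves. We determine what can be done without such labels. If a class of $[-1,1]$-valued functions is efficiently agnostically learnable for labels in $[-T,T]$, where $T\ge1$, then its linear combinations of weight $K$ can be efficiently learned to root mean squared error $\sqrt{opt}+K/(2T)+\epsilon$. If one-way functions exist, the term $K/(2T)$ is exactly optimal for all rational constants $K>0$ and $T\ge 1$. We construct a class of $\pm1$-valued functions, learnable under every distribution with labels in $[-T,T]$, for which no polynomial-time algorithm improves this term by any constant, even on noise-free data. Under the same assumption, the requirement that the basis learner run in time polynomial in $T$ cannot be relaxed to any superpolynomial bound.

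## 1 Introduction

An agnostic learner [18] receives examples from an arbitrary distribution and must predict almost as well as the best function in a given class. Lee, Bartlett and Williamson [20] proved a closure theorem for this model with the quadratic loss. A bounded class $\mathcal G$ is efficiently agnostically learnable if and only if the class $\mathcal N_K^{\mathcal G}$ of its linear combinations of total absolute weight at most $K$ is.

Their definition of efficiency asks the learner to accept labels in any interval $[-T,T]$, in time polynomial in $T$, and their proof uses this. It follows the iterative approximation of Jones [14] and Barron [1], and in round $i$ it magnifies the residual by $i/K$. Even if the data and the basis functions lie in $[-1,1]$, excess loss $\epsilon$ calls for a basis learner that handles labels of size roughly $K^2/\epsilon$. Agnostic regression is often studied with a fixed label range, so it matters whether the closure theorem really needs large labels.

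Assuming that one-way functions exist, we show that it does, and we find how large they must be. For data in $[-1,1]$, the smallest excess loss for $\mathcal N_K^{\mathcal G}$ that follows from a basis learner with a fixed range $T\ge1$ is
$$1-\Big(1-\frac{K}{2T}\Big)_+^2 ,$$
where $(t)_+=\max(t,0)$. The range needed for a small constant excess loss $\epsilon$ is therefore asymptotic to $K/\epsilon$. The lower bound holds for every polynomial-time algorithm, whatever hypotheses it uses and whether or not it calls the basis learner.

Later work on boosting for regression typically avoids the issue by assuming a learner for linear losses [2, 21] or a class closed under affine maps [9]. The closest lower bounds we know are those of Gavinsky [8] and Kalai and Servedio [16], which limit black-box boosting under the discrete loss. We know of no earlier lower bound on the label range.

Our upper bound is assembled from known ideas. Weighting examples by the size of the residual and labelling them by its sign appears in Duffy and Helmbold [5]. The extra step along the current hypothesis parallels the balancing step in agnostic boosting [7, 15]. The two conditions at which the algorithm stops are forms of multiaccuracy and self-orthogonality (see [21]).

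The main contribution is the lower bound. It hides the key of a pseudorandom function in an error-correcting code, as in Decatur, Goldreich and Ron [4], Feldman [6], and Blanc, Huang, Malkin and Servedio [3]. The last of these separates tolerable noise rates under a fixed distribution. Our basis learner must work under every distribution, including one supported on a tiny, adversarially chosen part of the domain. We therefore build a code whose key can be recovered from any set of points too large to memorize, whenever the labels there have correlation above $1/(2T)$ with the codeword. Just below this correlation the labels can be pseudorandom on the whole domain.

In Section 3 we prove the upper bound. Section 4 develops the code. In Section 5 we use it to prove the matching lower bound. Section 6 shows that the closure theorem fails if the basis learner is allowed any superpolynomial dependence on $T$. Section 7 discusses proper learning and open problems.

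## 2 Definitions and Learning Model

### 2.1 Agnostic Learning with a Fixed Range

Examples $(x,y)$ are drawn from a distribution on $X\times\mathbb R$. We write $\|h-y\|^2=\mathbf E[(h(x)-y)^2]$ and $opt(\mathcal F)=\inf_{f\in\mathcal F}\|f-y\|^2$.

A class is formally a family of classes, each with a complexity parameter $N$, and the learner is told which member it faces. We use the logarithmic cost model. Labels are rational, and running times may also depend polynomially on their bit length. A hypothesis may be any function that can be evaluated within the learner's time bound.

**Definition 1** *A class $\mathcal G\subseteq[-1,1]^X$ is* efficiently agnostically learnable with range $T$ *if there is an algorithm that runs in time $\mathrm{poly}(N,1/\epsilon,1/\delta)$ and, for every distribution with $|y|\le T$, outputs with probability at least $1-\delta$ a hypothesis $h$ with $\|h-y\|^2\le opt(\mathcal G)+\epsilon$.*

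**Definition 2** *For $K>0$, $\mathcal N_K^{\mathcal G}$ is the class of finite sums $\sum_i a_ig_i$ with $g_i\in\mathcal G$ and $\sum_i|a_i|\le K$.*

### 2.2 Tools

We use four known results.

*Uniform convergence.* Let $\mathcal F\subseteq[-1,1]^X$ be finite and let $|y|\le T$. By Hoeffding's inequality, $\mathrm{poly}(\log|\mathcal F|,T,1/\epsilon,\log(1/\delta))$ examples estimate all losses in $\mathcal F$ to within $\epsilon$, with probability $1-\delta$. To learn $\mathcal G\subseteq\mathcal F$, it therefore suffices to find a member of $\mathcal F$ whose empirical loss is at most that of every member of $\mathcal G$.

*Pseudorandom functions* [10, 13]. If one-way functions exist, there are polynomial-time computable functions $F_\kappa:\{0,1\}^\lambda\to\{\pm1\}$, with keys $\kappa\in\{0,1\}^\lambda$, that have the following property. Every randomized $\mathrm{poly}(\lambda)$-time oracle algorithm distinguishes $F_\kappa$, for random $\kappa$, from a random function with advantage $o(1)$ as $\lambda\to\infty$.

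*Polynomial reconstruction* [12]. Given $L\subseteq\mathbb F_q^2$ and integers $\lambda,t$ with $t^2>\lambda|L|$, one can list in time $\mathrm{poly}(q,\lambda)$ all polynomials of degree less than $\lambda$ whose graph contains at least $t$ points of $L$.

*The Erdős–Turán inequality* [19, Chapter 2]. Let $\pi$ be a finitely supported nonnegative measure on $\mathbb R/\mathbb Z$ of total mass $|\pi|\le1$, with Fourier coefficients $\hat\pi(\ell)$. For every arc $A$ and integer $w\ge1$,
$$\big|\pi(A)-\mathrm{length}(A)\,|\pi|\big|\le C\Big(\frac1w+\sum_{\ell=1}^w\frac{|\hat\pi(\ell)|}{\ell}\Big),$$
where $C$ is an absolute constant.

## 3 Learning Linear Combinations with a Fixed Range

Against labels $\pm T$, a $\pm1$-valued function has smaller loss than the zero function exactly when its correlation with the sign of the label exceeds $1/(2T)$. A basis learner with range $T$ must therefore detect correlations above this level. The next theorem exploits this.

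**Theorem 3** *Let $T\ge1$, and let $\mathcal G\subseteq[-1,1]^X$ be efficiently agnostically learnable with range $T$. There is an algorithm that, for any $K>0$ and any distribution with $|y|\le Y$, runs in time $\mathrm{poly}(N,K,Y,1/\epsilon,1/\delta)$ and with probability at least $1-\delta$ outputs $h$ with*
$$\|h-y\|\le\min\Big\{\|y\|,\ \sqrt{opt(\mathcal N_K^{\mathcal G})}+\frac K{2T}+\epsilon\Big\}.$$

**Proof.** Assume $Y\ge1\ge\epsilon$. Put $\eta=\epsilon^2/(K+1)$ and $\gamma=\eta/(2TY)$. We maintain $h:X\to[-Y,Y]$, starting from $h=0$. Write $r=y-h(x)$ and $\bar r=\mathbf E|r|\le2Y$.

Each round first estimates $\bar r$ to within $\epsilon^2/(8Y)$. If the estimate is at most $3\epsilon^2/(8Y)$, we stop, since then $\|r\|^2\le2Y\bar r\le\epsilon^2$. Otherwise $\bar r\ge\epsilon^2/(4Y)$.

For $\sigma=\pm1$, let $D_\sigma$ be the distribution obtained by keeping an example with probability $|r|/(2Y)$ and relabelling it $y'=\sigma T\,\mathrm{sign}(r)$. It can be sampled efficiently. For any function $f$,
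$$T^2-\mathbf E_{D_\sigma}[(f-y')^2]=\frac{2T\sigma\,\mathbf E[rf]}{\bar r}-\mathbf E_{D_\sigma}[f^2].\tag{1}$$
Run the basis learner on $D_\sigma$ with accuracy $T\eta/(2Y)\le T\eta/\bar r$, and clip its output to $[-T,T]$ to obtain $f_\sigma$. If some $g\in\mathcal G$ has $\sigma\mathbf E[rg]>\bar r/(2T)+\eta$, then (1) exceeds $2T\eta/\bar r$ at $g$. It is then at least $T\eta/\bar r$ at $f_\sigma$, which gives $\sigma\mathbf E[rf_\sigma]\ge\eta/2$.

Now estimate $\mathbf E[rv]$ to within $\gamma/4$ for the three $[-1,1]$-valued functions $v=f_1/T$, $v=-f_{-1}/T$ and $v=-h/Y$. If some estimate is at least $3\gamma/4$, replace $h$ by $h+\gamma v/2$, clipped to $[-Y,Y]$. This lowers $\|r\|^2$ by at least $\gamma\mathbf E[rv]-\gamma^2/4\ge\gamma^2/4$. So there are at most $4Y^2/\gamma^2$ updates, and $\|r\|\le\|y\|$ throughout.

If no estimate is that large, we stop. All three correlations are then below $\gamma$, so
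$$\mathbf E[rh]\ge-\eta\qquad\text{and}\qquad|\mathbf E[rg]|\le\frac{\|r\|}{2T}+\eta\quad\text{for all }g\in\mathcal G.$$
For every $f\in\mathcal N_K^{\mathcal G}$ it follows that
$$\|r\|^2=\mathbf E[r(y-f)]+\mathbf E[rf]-\mathbf E[rh]\le\|r\|\Big(\|y-f\|+\frac K{2T}\Big)+\epsilon^2 .$$
Hence $\|r\|\le\|y-f\|+K/(2T)+\epsilon$. We divide the failure probability $\delta$ among the polynomially many estimates and calls, and evaluate $h$ by replaying the updates. □

## 4 A Code That Can Be Decoded from Any Large Set

The construction is indexed by pairs $(w,\lambda)$. Here $w\ge100$ is even, $k=w^5$, and $\lambda\ge2^{2^k}$ is a power of two. Put
$$d=35w^4,\qquad m=w^2,\qquad q=\lambda^8,\qquad\Sigma=\mathbb F_q^2,\qquad N=\lambda^{17d}.$$
The complexity parameter is $N$, and $4^k|\Sigma|^d\le N$. Let $U$ be the set of bit strings of length $(k/4)\log_2\lambda$, padded with zeros when used as inputs to $F_\kappa$. Then
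$$|U|=\lambda^{k/4}=N^{w/2380}.$$
Our decoding algorithms run in time polynomial in $N$ and the length of their input, with an exponent independent of $w$. Hardness will come from fixing a large $w$ and letting $\lambda$ grow.

For a key $\kappa$, let $p_\kappa(a)=\sum_{i<\lambda}\kappa_ia^i$, a polynomial over $\mathbb F_q$. Let $\chi(t)=(-1)^{\mathrm{Tr}\,t}$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. Define $\phi_\kappa:\Sigma\to\{\pm1\}$ by
$$\phi_\kappa(a,b)=\chi(b\,p_\kappa(a)).$$
This is the Reed–Solomon code concatenated with the Hadamard code. For a string $z$ over $\Sigma$, we write $\phi_\kappa(z)=\prod_i\phi_\kappa(z_i)$.

### 4.1 Good Maps

Each point of $U$ will read $k$ positions of $\phi_\kappa$, chosen by a map $H:U\to\Sigma^k$. Identify $\Sigma^k$ with the field of that size and $U$ with a subset of it. Let $\mathcal H$ be the set of polynomials of degree less than $N$ over this field. Each has a description of at most $N^2$ bits, and the values of a random $H\in\mathcal H$ are uniform and $N$-wise independent.

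For nonempty $J\subseteq[k]$, call $C\subseteq\Sigma^J$ *thin* if, for every $I\subsetneq J$ including the empty set, each string in $\Sigma^I$ has at most $(|\Sigma|/\lambda)^{|J\setminus I|}$ extensions in $C$. A *thin system* consists of a thin set $C_J$ for each $J$ with $1\le|J|\le d$. Given a thin system and $H$, put
$$B(u)=\bigcup\{J:\ H(u)_J\in C_J\}.$$
This set will contain the coordinates of $H(u)$ on which the learner's distribution is too concentrated for decoding. The definition is a bounded-order variant of the blockwise density conditions in [11]. Call $H$ *good* if, for every thin system, fewer than $N$ points $u$ have $|B(u)|\ge k/2$.

**Lemma 4** *A random $H\in\mathcal H$ is good with probability at least $1-2^{-N}$.*

**Proof.** Fix a thin system, a point $u$, and sets $J_1,\dots,J_t$ of size at most $d$ with union $B$. Reveal $H(u)$ on these sets in order. If $J_i$ contains $n_i$ new coordinates, thinness bounds the conditional probability that $H(u)_{J_i}\in C_{J_i}$ by $\lambda^{-n_i}$. So all $t$ events occur with probability at most $\lambda^{-|B|}$. There are at most $2^{2^k}\le\lambda$ families of sets, so $\Pr[|B(u)|\ge k/2]\le\lambda^{1-k/2}$.

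By $N$-wise independence, this happens at $N$ distinct points with probability at most $(|U|\lambda^{1-k/2})^N\le4^{-N}$. There are at most $2^{2^k|\Sigma|^d}\le2^N$ thin systems. □

### 4.2 Decoding

We first decode from correlation with a product of positions.

**Lemma 5** *Let $1\le j\le d$, and let $\mu:\Sigma^j\to\mathbb Q$ satisfy $\sum_z|\mu(z)|\le1$ and $\max_z|\mu(z)|\le(\lambda/|\Sigma|)^j$. In polynomial time one can compute a list of keys such that every key $\kappa$ off the list satisfies*
$$\Big|\sum_z\mu(z)\phi_\kappa(z)\Big|\le\frac2{\sqrt\lambda}.$$

**Proof.** Take the Fourier transform in the second component of every symbol:
$$\hat\mu\big((a_1,v_1),\dots,(a_j,v_j)\big)=\sum_{b\in\mathbb F_q^j}\mu\big((a_1,b_1),\dots,(a_j,b_j)\big)\,\chi\Big(\sum_ib_iv_i\Big).$$
Parseval's identity gives $\sum\hat\mu^2=q^j\sum\mu^2\le(\lambda/q)^j$. If $\Gamma\subseteq\Sigma$ is the graph of $p_\kappa$, the sum in the lemma equals $\sum_{z\in\Gamma^j}\hat\mu(z)$.

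For a string $R$ of length at most $j$, let $V(R)$ be the Euclidean norm of $\hat\mu$ restricted to strings that begin with $R$. When $R$ has length less than $j$ and $V(R)>0$, put
$$L_R=\Big\{z\in\Sigma:\ V(Rz)\ge\frac{V(R)}{\lambda\sqrt q}\Big\}.$$
Since $\sum_zV(Rz)^2=V(R)^2$, we have $|L_R|\le\lambda^2q=\lambda^{10}$. List every key whose graph meets some $L_R$ in at least $q/\lambda^2=\lambda^6$ points. Polynomial reconstruction applies because $\lambda^{12}>\lambda\cdot\lambda^{10}$, and there are at most $N$ strings $R$.

Let $\kappa$ be off the list. Split $\Gamma$ according to membership in $L_R$, and use the Cauchy–Schwarz inequality on $\Gamma\cap L_R$. This gives
$$\sum_{z\in\Gamma}V(Rz)\le q\,\frac{V(R)}{\lambda\sqrt q}+\frac{\sqrt q}{\lambda}V(R)=\frac{2\sqrt q}\lambda V(R),$$
which also holds when $V(R)=0$. Applying it $j$ times,
$$\sum_{z\in\Gamma^j}|\hat\mu(z)|\le\Big(\frac{2\sqrt q}\lambda\Big)^j\Big(\frac\lambda q\Big)^{j/2}=\Big(\frac2{\sqrt\lambda}\Big)^j\le\frac2{\sqrt\lambda}.\qquad\square$$

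For given $H$ and $\kappa$, write $\xi_i(u)=\phi_\kappa(H(u)_i)$ and $\xi_J=\prod_{i\in J}\xi_i$. Call a probability measure $\nu$ on $U$ *spread* if $\nu(u)\le N^{-2}$ for all $u$. Measures and weight functions are given to algorithms as lists of rational values on the support.

**Lemma 6** *From $H\in\mathcal H$ and a spread measure $\nu$, one can compute in polynomial time a thin system with the following property. Given any $\rho:U\to[-1,1]$, one can compute in polynomial time a list of keys such that every key off the list satisfies*
$$\big|\mathbf E_\nu[\rho\,\xi_J\,1\{J\not\subseteq B(u)\}]\big|\le\lambda^{-1/3}\qquad\text{for all }J\text{ with }|J|\le d.$$

**Proof.** Let $\nu_J$ be the law of $H(u)_J$ under $\nu$, with $\nu_\emptyset=1$. Let $C_J$ consist of the $z\in\Sigma^J$ such that
$$\nu_J(z)>(\lambda/|\Sigma|)^{|J\setminus I|}\,\nu_I(z_I)\qquad\text{for every }I\subsetneq J.\tag{2}$$
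The masses of the extensions of $z_I$ sum to $\nu_I(z_I)$, so $C_J$ is thin.

Fix $J$. If $J\not\subseteq B(u)$, then $H(u)_J$ violates (2) for some $I$. Assign $u$ to the first such $I$, and leave the other points unassigned. For each $I\subsetneq J$ and $a\in\Sigma^I$ with $\nu_I(a)>0$, define a function on $\Sigma^{J\setminus I}$ by
$$\mu_{I,a}(z)=\frac1{\nu_I(a)}\sum_u\nu(u)\rho(u),$$
where the sum is over the $u$ assigned to $I$ with $H(u)_I=a$ and $H(u)_{J\setminus I}=z$. Its absolute values sum to at most 1. Since (2) fails at every contributing point, each is at most $(\lambda/|\Sigma|)^{|J\setminus I|}$.

Apply Lemma 5 to these functions for all $J$, $I$ and $a$, and merge the lists. There are at most $4^k|\Sigma|^d\le N$ calls. The expectation in the lemma equals
$$\sum_{I,a}\nu_I(a)\,\phi_\kappa(a)\sum_z\mu_{I,a}(z)\phi_\kappa(z).$$
For a key off the list, its absolute value is at most $2^k\cdot2/\sqrt\lambda\le\lambda^{-1/3}$. □

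### 4.3 Equidistribution for Keys off the List

Let $W(u)=W_{H,\kappa}(u)$ be the number of $i\in[k]$ with $\xi_i(u)=-1$. If half of these bits were uniformly random and the rest fixed, then $W$ would be nearly uniform modulo $m$. This is the idea behind the extractor of Kamp and Zuckerman [17]. Lemma 6 controls only polynomials of degree $d$, but that is enough to control the probabilities of intervals.

**Lemma 7** *There is an absolute integer constant $c_0$ with the following property. Let $H$ be good, let $\nu$ be spread, let $\rho:U\to[0,1]$, and let $\kappa$ be off the list of Lemma 6. Then every set $A$ of cyclically consecutive residues modulo $m$ satisfies*
$$\Big|\mathbf E_\nu[\rho\,1\{W\bmod m\in A\}]-\frac{|A|}m\mathbf E_\nu[\rho]\Big|\le\frac{c_0}w .$$

**Proof.** Let $\theta=2\pi\ell/m$ with $1\le\ell\le w$. We show that $|\mathbf E_\nu[\rho e^{\mathrm i\theta W}]|\le w^{-2}$. The lemma then follows from the Erdős–Turán inequality, applied to the image of the measure $\rho\nu$ under $W/m$.

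Regard $W=\sum_i(1-\xi_i)/2$ as a function on $\{\pm1\}^k$. Let $P$ be the degree $d$ Taylor polynomial of the exponential, evaluated at $\mathrm i\theta W$. Since $0\le\theta W\le2\pi w^4$,
$$|P-e^{\mathrm i\theta W}|\le\frac{(2\pi w^4)^{d+1}}{(d+1)!}\le\Big(\frac{2\pi e}{35}\Big)^{d+1}\le2^{-d}$$
on the whole cube. Write $P=\sum_{|J|\le d}\hat P(J)\xi_J$. As $|P|\le2$, every coefficient has modulus at most 2.

For $B\subseteq[k]$, let $P_B$ be the sum of the terms with $J\subseteq B$. It is the average of $P$ over the coordinates outside $B$. Hence
$$|P_B|\le2^{-d}+\cos^{k-|B|}(\theta/2).$$
If $|B|<k/2$, the last term is at most $\exp(-\theta^2k/16)\le e^{-2w}$. Since $H$ is good and $\nu$ is spread, the points with $|B(u)|\ge k/2$ have total mass at most $1/N$. Finally,
$$P-P_{B(u)}=\sum_{|J|\le d}\hat P(J)\,\xi_J\,1\{J\not\subseteq B(u)\},$$
and Lemma 6 bounds the contribution of each term. Altogether,
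$$|\mathbf E_\nu[\rho e^{\mathrm i\theta W}]|\le2^{1-d}+e^{-2w}+\frac1N+2^{k+1}\lambda^{-1/3}\le w^{-2}.\qquad\square$$

## 5 The Matching Lower Bound

We use pseudorandomness in the following form. The norm in the lemma is taken under the uniform distribution on $U$.

**Lemma 8** *Assume that one-way functions exist. Fix $c\ge1$, $\epsilon>0$ and $w>2380(c+1)$. Consider a randomized algorithm that is given $\lambda$, $H$ and oracle access to $F_\kappa$, runs in time $N^c$, and outputs a function $h$ evaluable in time $N^c$. For every sufficiently large $\lambda$, there are a good $H$ and a key $\kappa$ for which $\Pr[\|h-F_\kappa\|\le1-\epsilon]<1/2$.*

**Proof.** Suppose that this fails for infinitely many $\lambda$. We may clip $h$ to $[-1,1]$. If $\|h-F_\kappa\|\le1-\epsilon$, then $\mathbf E[hF_\kappa]\ge\epsilon$ by the Cauchy–Schwarz inequality.

Given an oracle $O$, choose $H$ at random and run the algorithm with $O$, enforcing the time bounds. Draw $\lambda$ uniform points of $U$, and accept if the average of $hO$ on them is at least $\epsilon/2$. Since $w$ is fixed, this takes time $\mathrm{poly}(\lambda)$.

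If $O=F_\kappa$, Lemma 4 and Hoeffding's inequality show that the test accepts with probability at least $1/2-o(1)$. Now let $O$ be a random function. The test points are distinct and were not queried earlier, except with probability at most $\lambda(N^c+\lambda)/|U|=o(1)$. Their labels are then independent of $h$, so the test accepts with probability $o(1)$. This contradicts pseudorandomness. □

**Theorem 9** *Assume that one-way functions exist. For every rational $T\ge1$ there is a class $\mathcal G$ of $\pm1$-valued functions, with descriptions of polynomial length and polynomial-time evaluation, that has the following properties.*

*(a) $\mathcal G$ is efficiently agnostically learnable with range $T$.*

*(b) Let $K>0$, $\Delta\ge0$ and $\epsilon>0$ be rational constants. No polynomial-time algorithm achieves*
$$\|h-y\|\le\Delta+\frac K{2T}-\epsilon$$
*with probability at least $1/2$ on every distribution with $opt(\mathcal N_K^{\mathcal G})\le\Delta^2$ and $|y|\le\Delta+K/(2T)$.*

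**Proof.** *The class.* Let $n$ be the least integer such that
$$\beta:=1-\frac{2n}m\le\frac1{2T}-\frac{6c_0}w .$$
Then $\beta\to1/(2T)$ as $w\to\infty$, and we use only those $w$ for which $\beta>0$. Split the residues modulo $m$ into intervals $A_+$, $A_-$ and $A_0$ of sizes $n$, $n$ and $\beta m$.

The domain is $X=\mathcal H\times U$, and we call $\{H\}\times U$ a *block*. For $H\in\mathcal H$, a key $\kappa$ and $s\in\mathbb Z_m$, let $g_{H,\kappa,s}$ equal 1 outside the block of $H$. On that block, put
$$g_{H,\kappa,s}(H,u)=\begin{cases}+1&\text{if }W_{H,\kappa}(u)+s\in A_+,\\-1&\text{if }W_{H,\kappa}(u)+s\in A_-,\\F_\kappa(u)&\text{if }W_{H,\kappa}(u)+s\in A_0,\end{cases}$$
with addition modulo $m$. Let $\mathcal G$ consist of these functions for good $H$.

*Part (b).* At every point of the block of $H$,
$$\frac1m\sum_{s\in\mathbb Z_m}g_{H,\kappa,s}(H,u)=\beta F_\kappa(u).$$
Take the uniform distribution on the block of a good $H$, with labels $y=aF_\kappa(u)$, where $a=\Delta+K\beta$. Some member of $\mathcal N_K^{\mathcal G}$ equals $K\beta F_\kappa$ on the block. So $opt(\mathcal N_K^{\mathcal G})\le\Delta^2$, and the labels obey the stated bound.

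For all large $w$ we have $a\ge\Delta+K/(2T)-\epsilon/2$. An algorithm as in (b) would then give $\|h/a-F_\kappa\|\le1-\epsilon/(2a)$. Its examples can be produced from $H$ and an oracle for $F_\kappa$, and the total time is $N^c$ with $c$ independent of $w$. For large $w$ this contradicts Lemma 8.

*Part (a).* A *table* is a $\{-1,0,1\}$-valued function that equals 1 outside one block and has at most $N^2$ nonzero values on that block. Let $\mathcal F$ consist of the constant 1, all tables, and all $g_{H,\kappa,s}$, whether or not $H$ is good. Then $\log|\mathcal F|\le\mathrm{poly}(N)$. By uniform convergence, it suffices to produce polynomially many candidates in $\mathcal F$ such that every $g\in\mathcal G$ is matched or beaten on the sample by one of them. We output the best candidate.

The constant 1 handles every $g$ whose block does not occur in the sample. For each block $H$ that does occur, let $p(u)$ be the empirical frequency of $(H,u)$ and let $\bar y(u)$ be its mean label. Put
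$$\psi_u(t)=t^2-2t\,\bar y(u).$$
Among functions $f$ equal to 1 outside this block, the empirical loss is a constant plus $\sum_up(u)\psi_u(f(u))$. The best table for the block is found by minimizing each $\psi_u$ over $\{-1,0,1\}$ and keeping the $N^2$ points that gain most. We make it a candidate.

Let $S$ consist of the $N^2$ most frequent sample points in the block, or of all of them if there are fewer. Let $p_0$ be the largest value of $p$ outside $S$, or zero if no point remains. Write
$$p=p'+p'',\qquad p'=\min(p,p_0).$$
Then $p''$ is nonnegative and supported on $S$. If $p_0>0$, the probability measure $\nu$ proportional to $p'$ is spread. In that case apply Lemma 6 with each of $\rho_\pm=(1\pm\bar y/T)/2$. Make $g_{H,\kappa,s}$ a candidate for every listed $\kappa$ and every $s$.

Let $g=g_{H,\kappa,s}\in\mathcal G$ be a function that is not a candidate. If $p_0>0$, apply Lemma 7 to the three intervals $A_+-s$, $A_--s$ and $A_0-s$. The first two have equal size, so
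$$|\mathbf E_\nu[\rho_\pm g]|\le\beta\,\mathbf E_\nu[\rho_\pm]+3c_0/w.$$
Since $\bar y=T(\rho_+-\rho_-)$ and $\rho_++\rho_-=1$, we get $\mathbf E_\nu[\bar yg]\le T(\beta+6c_0/w)\le1/2$. As $g^2=1$, this says that
$$\sum_up'(u)\psi_u(g(u))\ge0,\tag{3}$$
which is also true when $p_0=0$.

Let $f$ be the table that minimizes $\psi_u$ at each $u\in S$ and is zero on the rest of the block. Then $\psi_u(f(u))\le0$ everywhere, so by (3) $f$ does at least as well as $g$ under $p'$. It does at least as well under $p''$ because it is optimal at each point of $S$. The best table therefore does at least as well as $g$ under $p$. □

The case $\Delta=0$ shows that the term $K/(2T)$ cannot be improved even on noise-free data. Theorems 3 and 9(b) together also show that $\mathcal G$ is not efficiently agnostically learnable with any constant range $T'>T$. So, if one-way functions exist, efficient learnability is a strictly stronger property for each larger rational range.

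We now restate the two theorems in terms of excess loss.

**Corollary 10** *Fix rational $K>0$ and $T\ge1$, consider distributions with $|y|\le1$, and let $\epsilon^*=1-(1-K/(2T))_+^2$. If $\mathcal G\subseteq[-1,1]^X$ is efficiently agnostically learnable with range $T$, then loss $opt(\mathcal N_K^{\mathcal G})+\epsilon^*+\epsilon$ can be achieved efficiently for every $\epsilon>0$. If one-way functions exist, there is such a class for which loss $opt(\mathcal N_K^{\mathcal G})+\epsilon^*-\epsilon$ cannot be achieved in polynomial time for any constant $\epsilon>0$.*

**Proof.** Let $\alpha=K/(2T)$. The output of Theorem 3 has $t=\|h-y\|\le1$, and its excess loss is at most $t^2-(t-\alpha-\epsilon)_+^2$. This expression is nondecreasing in $t$, so it is at most $\epsilon^*+2\epsilon$. Replacing $\epsilon$ by $\epsilon/2$ gives the first claim.

If $\alpha\le1$, take $\Delta=1-\alpha$ in Theorem 9(b). Excess loss $\epsilon^*-\epsilon$ would give $\|h-y\|^2\le1-\epsilon$, which that theorem excludes. If $\alpha>1$, use $\mathcal N_K^{\mathcal G}\supseteq\mathcal N_{2T}^{\mathcal G}$. □

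Solving $\epsilon^*=\epsilon$ for $0<\epsilon<1$ gives the threshold range $T=K/(2-2\sqrt{1-\epsilon})$, which is asymptotic to $K/\epsilon$ as $\epsilon\to0$.

## 6 Polynomial Dependence on the Range Is Necessary

The closure theorem of [20] might still be expected to hold for a basis learner that accepts every range, with a running time that grows only slightly faster than polynomially in $T$. A second use of Lemma 6 rules this out.

**Theorem 11** *Assume that one-way functions exist. Let $\tau:[1,\infty)\to[1,\infty)$ satisfy $\tau(T)/T^c\to\infty$ for every $c$. There is a class $\mathcal G\subseteq[-1,1]^X$ with the following properties.*

*(a) A single algorithm agnostically learns $\mathcal G$ for labels in $[-T,T]$, for every $T\ge1$, in time $\tau(T)\cdot\mathrm{poly}(N,1/\epsilon,1/\delta)$.*

*(b) No algorithm running in time $\mathrm{poly}(N,1/\epsilon,1/\delta)$ learns averages of two members of $\mathcal G$, even from noise-free examples.*

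**Proof.** Use the domain of Theorem 9. For $\sigma=\pm1$, let $g_{H,\kappa,\sigma}$ equal 1 outside the block of $H$, and put
$$g_{H,\kappa,\sigma}(H,u)=\frac\sigma{2k}\sum_{i=1}^k\xi_i(u)+\frac{F_\kappa(u)}\lambda .$$
Let $\mathcal G$ consist of these functions for good $H$. Below we discard finitely many values of $\lambda$ for each $w$.

*Part (b).* The average over the two signs equals $F_\kappa/\lambda$ on the block. Learning it under the uniform distribution on the block, with $\epsilon=1/(4\lambda^2)\ge1/N$, would give $\|\lambda h-F_\kappa\|\le1/2$ in time $\mathrm{poly}(N)$. For large $w$ this contradicts Lemma 8.

*Part (a) for $T>\lambda^{1/4}$.* Here $|U|<T^k$. The functions in $\mathcal G$ take at most $2(k+1)$ different values on their blocks. Use as hypotheses all functions that equal 1 outside one block and take these values on it. The logarithm of their number is at most $T^k\,\mathrm{poly}(N)$. The empirical loss is minimized point by point in each block that occurs in the sample, and we again include the constant 1 to handle the other blocks.

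The running time is $T^{c_1k}\,\mathrm{poly}(N,1/\epsilon,1/\delta)$ for an absolute constant $c_1$. Keep only the pairs $(w,\lambda)$ such that $\tau(T)\ge T^{c_1k}$ for all $T>\lambda^{1/4}$. For each $w$, every large enough $\lambda$ is kept.

*Part (a) for $T\le\lambda^{1/4}$.* For each block in the sample, define $p,p',p'',S,\bar y,\psi_u$ and $\nu$ as in Theorem 9. Apply Lemma 6 with $\rho=\bar y/T$ and with $\rho=1$. If $p'=0$, use the empty thin system and the empty list instead. The candidates are the constant 1, the functions $g_{H,\kappa,\sigma}$ for listed keys, and the best function that equals 1 outside the block and on it has the form
$$f(u)=\begin{cases}t(u)&\text{if }u\in S,\\ \dfrac1{2k}\displaystyle\sum_{i\in B(u)}v(H(u)_i)&\text{if }u\notin S,\end{cases}\qquad t\in[-1,1]^S,\quad v\in[-1,1]^\Sigma.\tag{4}$$

Finding the best $(t,v)$ is a convex quadratic program of polynomial size. Round its solution to a grid in $[-1,1]$ of spacing $\epsilon/(16T)$, which changes the loss by at most $\epsilon/4$. A rounded function is specified by $H$, $S$, a thin system, $t$ and $v$, using $\mathrm{poly}(N,\log(1/\epsilon))$ bits in all. Uniform convergence therefore applies. It remains to show that if $H$ is good and $\kappa$ is not listed, then some function of the form (4) does at least as well as $g=g_{H,\kappa,\sigma}$ on the sample.

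Put
$$f_1=\frac\sigma{2k}\sum_{i=1}^k\xi_i,\qquad f_0=\frac\sigma{2k}\sum_{i\in B(u)}\xi_i,$$
and suppose that $p'\ne0$. We have
$$f_1^2-f_0^2=\frac{k-|B(u)|}{4k^2}+\frac1{4k^2}\sum_{i\ne j}\xi_i\xi_j\,1\{\{i,j\}\not\subseteq B(u)\}.$$
Goodness of $H$ and Lemma 6 give
$$\mathbf E_\nu[f_1^2-f_0^2]\ge\frac1{16k}-\lambda^{-1/3}\qquad\text{and}\qquad\big|2\,\mathbf E_\nu[\bar y(f_1-f_0)]\big|\le T\lambda^{-1/3}.$$
Also $|g-f_1|=1/\lambda$, and $\psi_u$ is $4T$-Lipschitz on $[-1,1]$. Using $1\le T\le\lambda^{1/4}$ and $\lambda\ge2^{2^k}$, we obtain
$$\mathbf E_\nu[\psi_u(g)-\psi_u(f_0)]\ge\frac1{16k}-2T\lambda^{-1/3}-\frac{4T}\lambda\ge\frac1{16k}-6\lambda^{-1/12}>0.$$
So $f_0$ does at least as well as $g$ under $p'$. This is trivially true when $p'=0$.

In (4), take $v=\sigma\phi_\kappa$ and let $t(u)$ minimize $\psi_u$ over $[-1,1]$. The resulting function does at least as well as $f_0$ under $p'$, and at least as well as $g$ under $p''$. It therefore does at least as well as $g$ under $p$. □

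## 7 Discussion and Open Problems

Lee, Bartlett and Williamson also prove their closure theorem for proper learning, and our lower bound has a proper version if advice is allowed. Fix one good $H$ for each pair $(w,\lambda)$ and give it to the learner. On the domain $U$, take the functions $g_{H,\kappa,s}$ of Theorem 9 together with the tables. The algorithm in that proof minimizes the empirical loss exactly over this $\{-1,0,1\}$-valued class, so it is a proper learner with range $T$. Part (b) still holds if the one-way functions are secure against polynomial-size circuits, since the test in Lemma 8 can then be given $H$.

The third value is needed here. All $\pm1$-valued functions have the same norm, so the best of them for labels $y$ is also the best for labels $y/T$. For proper learning of such a class, range 1 is as good as any range.

Two questions remain. The first is whether good maps can be constructed deterministically in time $\mathrm{poly}(N)$, which would remove the advice from the proper version. The second is whether a familiar class of basis functions has a finite threshold range as in Theorem 9. Our classes were designed for the purpose, and the separation appears only at very large values of the parameters.

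## References

[1] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39:930–945, 1993.

[2] A. Beygelzimer, E. Hazan, S. Kale, and H. Luo. Online gradient boosting. In *Advances in Neural Information Processing Systems 28*, 2015.

[3] G. Blanc, Y. Huang, T. Malkin, and R. A. Servedio. Is nasty noise actually harder than malicious noise? arXiv:2511.09763, 2025.

[4] S. E. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM J. Comput.*, 29(3):854–879, 1999.

[5] N. Duffy and D. Helmbold. Boosting methods for regression. *Machine Learning*, 47:153–200, 2002.

[6] V. Feldman. On the power of membership queries in agnostic learning. *J. Mach. Learn. Res.*, 10:163–182, 2009.

[7] V. Feldman. Distribution-specific agnostic boosting. In *Innovations in Computer Science*, 2010. arXiv:0909.2927.

[8] D. Gavinsky. Optimally-smooth adaptive boosting and application to agnostic learning. *J. Mach. Learn. Res.*, 4:101–117, 2003.

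[9] I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, and J. Sorrell. Multicalibration as boosting for regression. In *Proc. 40th Int. Conf. on Machine Learning*, 2023.

[10] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *J. ACM*, 33(4):792–807, 1986.

[11] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 45(5):1835–1869, 2016.

[12] V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inform. Theory*, 45(6):1757–1767, 1999.

[13] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 28(4):1364–1396, 1999.

[14] L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, 20:608–613, 1992.

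[15] A. T. Kalai and V. Kanade. Potential-based agnostic boosting. In *Advances in Neural Information Processing Systems 22*, 2009.

[16] A. T. Kalai and R. A. Servedio. Boosting in the presence of noise. *J. Comput. Syst. Sci.*, 71(3):266–290, 2005.

[17] J. Kamp and D. Zuckerman. Deterministic extractors for bit-fixing sources and exposure-resilient cryptography. *SIAM J. Comput.*, 36(5):1231–1247, 2007.

[18] M. J. Kearns, R. E. Schapire, and L. M. Sellie. Toward efficient agnostic learning. *Machine Learning*, 17:115–141, 1994.

[19] L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

[20] W. S. Lee, P. L. Bartlett, and R. C. Williamson. On efficient agnostic learning of linear combinations of basis functions. In *Proc. 8th Annu. Conf. on Comput. Learning Theory*, 1995.

[21] G. Noarov and A. Roth. Defensive boosting for online probabilistic forecasting. arXiv:2608.13554, 2026.
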